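# A Short Proof of the Shani–Solan Theorem on Strong Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shani and Solan characterized strong approachability, in the expected deterministic version of a repeated game with vector payoffs, for closed convex approachable sets with nonempty interior that satisfy a uniqueness assumption and a smoothness assumption. We give a short self-contained proof of their theorem, in which one weighted Blackwell-type estimate replaces the geometric construction of the original proof. We also show that the smoothness assumption cannot be deleted from the theorem.

**Keywords:** approachability, strong approachability, repeated games, vector payoffs

## 1. Introduction

In a repeated game with vector payoffs, a player *approaches* a set if he forces the distance between the average payoff and the set to vanish, uniformly over the opponent's strategies. The notion is due to Blackwell [2], who characterized the closed convex sets that can be approached. Shani and Solan [8] asked when a player can *strongly approach* a set, that is, keep the average payoff in the set itself at all stages beyond a bound that is fixed in advance.

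Their main theorem concerns the expected deterministic game and a closed convex approachable set $A$ with nonempty interior. Call a supporting half-space of $A$ *tight* if the opponent can keep the stage payoff out of its interior. Under uniqueness and smoothness assumptions on the tight half-spaces, the theorem reduces strong approachability to local conditions on a single mixed action $p^*$.

The difficult part is the sufficiency of these conditions. In [8] a shrunken copy of $A$ is enlarged repeatedly by "shades" of maximal volume, and finitely many shades are shown to cover the relevant payoffs. The average payoff is then led through the shades with controlled error, and an auxiliary approachable set is built to keep it in $A$. We know of no other proof.

In this paper we prove the theorem without following the trajectory of the average payoff. We split each stage payoff according to the opponent's pure actions, and set aside the pieces that are payoffs of $p^*$ on the boundary of a tight half-space. These pieces already lie in $A$. The remaining pieces can be steered toward finitely many *interior* points of $A$. When their total weight is $w$, the steering error is of order $\sqrt w$, while the margin gained is of order $w$. An opening phase of bounded weight takes care of small $w$. The argument is the same for any number of tight half-spaces.

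Several ingredients come from earlier work. The estimate of the steering error is Blackwell's [2], in the form given by Bernstein and Shimkin [1], who track a sequence of target points rather than project onto the set. For approachability with weights that depend on the actions, see Lehrer [4] and the survey [6]. Absorbing a square-root error in a linear margin is a familiar device in online optimization with constraints (e.g., [5]). Fournier et al. [3] keep the average payoff in an open convex set by combining a safe action with an approaching strategy that ignores the safe stages. All payoffs of their safe action lie in the open set, whereas those of $p^*$ may lie on the boundary of $A$ or outside $A$. The opening with $p^*$ and the proof of necessity follow [8]. Our contribution is the splitting of the stage payoffs and the resulting proof of sufficiency.

Section 2 contains the model, the statements, and an example. Section 3 contains the proofs. In Section 4 we examine the role of the two assumptions.

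## 2. The Model and Main Results

### 2.1 Strong Approachability

Players 1 and 2 have finite action sets $\mathcal I$ and $\mathcal J$, and the payoff function $u:\mathcal I\times\mathcal J\to\mathbb R^d$ is extended bilinearly to mixed actions. At stage $n$ of the *expected deterministic game* they simultaneously select $p^n\in\Delta(\mathcal I)$ and $q^n\in\Delta(\mathcal J)$, and both choices are then observed. A strategy assigns a mixed action to each finite history. We write

$$\bar g^n:=\frac1n\sum_{m=1}^n u(p^m,q^m),\qquad R_1(p):=\{u(p,q)\mid q\in\Delta(\mathcal J)\}.$$

**Definition 1** *A nonempty set $A\subseteq\mathbb R^d$ is* approachable *by Player 1 if he has a strategy under which $d(\bar g^n,A)\to0$ uniformly over the strategies of Player 2. It is* strongly approachable *by Player 1 if he has a strategy and an integer $N$ such that $\bar g^n\in A$ for all $n>N$, against all strategies of Player 2.*

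Let $A$ be closed and convex with nonempty interior. For $\lambda$ in the unit sphere $S^{d-1}$ put

$$h(\lambda):=\sup_{a\in A}\langle\lambda,a\rangle\in(-\infty,\infty],\qquad v(\lambda):=\min_{p}\max_{q}\langle\lambda,u(p,q)\rangle .$$

By the minmax theorem, Player 2 has a mixed action $q_\lambda$ with $\langle\lambda,u(p,q_\lambda)\rangle\ge v(\lambda)$ for all $p$. She may repeat it forever, so if $A$ is approachable then

$$v(\lambda)\le h(\lambda),\qquad\forall\lambda\in S^{d-1}.\tag{1}$$

Conversely, (1) implies that $A$ is approachable [2]; we use this converse only in the examples.

Let $\mathcal S:=\{\lambda\in S^{d-1}\mid v(\lambda)=h(\lambda)\}$ be the set of *tight directions*. For $\lambda\in\mathcal S$, denote by $H_\lambda$, $H_\lambda^-$, and $\bar H^-_\lambda$ the sets on which $\langle\lambda,\cdot\rangle$ is, respectively, equal to, less than, and at most $h(\lambda)$. A boundary point of $A$ is *smooth* if $A$ has only one supporting hyperplane there, or equivalently, only one outer unit normal.

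### 2.2 Main Results

The following is Theorem 15 of [8], and Theorem 14 of [8] is the case $|\mathcal S|=1$. We use outer normals throughout, so the condition $V_{\lambda'}=\inf_{a\in A}\langle\lambda',a\rangle$ of [8] reads $-\lambda'\in\mathcal S$.

**Theorem 2 (Shani and Solan)** *Let $A$ be a closed convex set with nonempty interior that is approachable by Player 1. Suppose that for each $\lambda\in\mathcal S$:*

- *(Uniqueness) exactly one of the sets $R_1(p)$, denoted $R_1(p_\lambda)$, is contained in $\bar H^-_\lambda$;*
- *(Smoothness) all points of $R_1(p_\lambda)\cap H_\lambda\cap A$ are smooth boundary points of $A$.*

*Then Player 1 can strongly approach $A$ if and only if there is $p^*\in\Delta(\mathcal I)$ that satisfies, for each $\lambda\in\mathcal S$:*

**C0** $R_1(p^*)=R_1(p_\lambda)$.

**C1** $R_1(p^*)\cap H_\lambda\cap A\ne\emptyset$.

**C2** *Each point of $R_1(p^*)\cap H_\lambda$ has a neighborhood $\mathcal N$ with $R_1(p^*)\cap\mathcal N\subseteq A$.*

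We derive sufficiency from the next proposition.

**Proposition 3** *Let $A$ be a closed convex set with nonempty interior that is approachable by Player 1. Suppose that for some $p^*\in\Delta(\mathcal I)$ the finite set $\{u(p^*,j)\mid j\in\mathcal J\}$ can be partitioned into two possibly empty sets $Z$ and $Y$ such that:*

**P1** $Z\subseteq A$.

**P2** *$Y\subseteq H_\lambda^-$ for each $\lambda\in\mathcal S$.*

**P3** *For all $z\in Z$ and $y\in Y$, the line segment $zy$ meets $Int(A)$.*

*Then Player 1 can strongly approach $A$.*

### 2.3 An Example

**Example 4** Let $A=[0,2]$ in the game of Figure 1.

| | $j_1$ | $j_2$ |
|---|---|---|
| $i_0$ | $0$ | $3$ |
| $i_1$ | $-1$ | $1$ |

*Figure 1: The payoff matrix in Example 4.*

Here $v(1)=1<h(1)$ and $v(-1)=0=h(-1)$, so Proposition 3 applies with $p^*=i_0$, $Z=\{0\}$, and $Y=\{3\}$. Player 1 cannot use $i_0$ forever, because the average payoff might tend to $3$. Yet he cannot abandon it while Player 2 has used only $j_1$, because the total payoff might become negative and stay so. For this reason the opening phase below ends when enough weight has fallen on $Y$, and not after a fixed number of stages.

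## 3. Proofs

In Sections 3.1 and 3.2 we assume the hypotheses of Proposition 3. Translating and rescaling the payoffs together with $A$ affects neither the hypotheses nor the conclusion, so we may assume that $A$ contains the closed unit ball. The gauge $\gamma(x):=\inf\{t>0\mid x/t\in A\}$ is then continuous, subadditive, and positively homogeneous, and

$$\gamma(x)\le\|x\|,\qquad A=\{\gamma\le1\},\qquad Int(A)=\{\gamma<1\}$$

(see [7]). Our goal is the inequality $\gamma(n\bar g^n)\le n$.

### 3.1 An Auxiliary Result

**Lemma 5** *One can assign to each $x\in\mathbb R^d$ a mixed action $p(x)$ and a point $a(x)\in Int(A)$, using only finitely many points $a(x)$, so that for every $j\in\mathcal J$,*

$$u(p(x),j)\notin Z\quad\Longrightarrow\quad\langle x,\,u(p(x),j)-a(x)\rangle\le0 .$$

**Proof.** Fix $\lambda\in S^{d-1}$. If $\lambda\in\mathcal S$, take $p=p^*$. Otherwise $v(\lambda)<h(\lambda)$ by (1), and we take $p$ that attains the minimum in $v(\lambda)$. In both cases, using **P2** in the first, $\langle\lambda,u(p,j)\rangle<h(\lambda)$ whenever $u(p,j)\notin Z$. As $Int(A)$ is dense in $A$, some $a\in Int(A)$ satisfies $\langle\lambda,u(p,j)-a\rangle<0$ for all these $j$.

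These finitely many strict inequalities persist, with the same pair $(p,a)$, in a neighborhood of $\lambda$. By compactness, finitely many pairs serve the whole sphere. Assign to $x\ne0$ a pair that serves $x/\|x\|$, and to $x=0$ any of the pairs. ■

### 3.2 Proof of Proposition 3

**Step 1: The constants.** Let $z\in Z$ and $y\in Y$. By **P3**, $\gamma((1-t)z+ty)<1$ for some $t\in[0,1]$, and by continuity we may take $t>0$. Thus $\gamma(kz+y)<k+1$ for $k=(1-t)/t$, and, since $\gamma(z)\le1$, for every larger $k$ as well. There are finitely many pairs $(z,y)$ and finitely many points $a(x)$. Hence we can fix $k\ge1$ and $\delta>0$ such that

$$\gamma(kz+y)\le k+1-\delta,\qquad\gamma(a(x))\le1-\delta\tag{2}$$

for all $z\in Z$, $y\in Y$, and $x\in\mathbb R^d$. By convexity of $\gamma$, the first inequality extends to $z\in Conv(Z)$ and $y\in Conv(Y)$.

Let $M>0$ bound the norms of all payoffs and of all points $a(x)$, and put

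$$L:=M^2/\delta^2,\qquad\varphi(w):=2M\sqrt w-\delta w=\delta L-\delta\big(\sqrt w-\sqrt L\big)^2 .$$

Then $\varphi(0)=0$, $\varphi\le\delta L$, and $\varphi(w)\to-\infty$ as $w\to\infty$.

**Step 2: The strategy.** We regard a stage payoff $u(p,q)=\sum_jq_j\,u(p,j)$ as a collection of *pieces* $u(p,j)$ with *weights* $q_j$. The play has two phases, and Player 1 files each piece in one of three accounts:

- Account 0 receives all pieces that belong to $Z$.
- Account 1 receives the other pieces of the first phase.
- Account 2 receives the other pieces of the second phase.

Let $w_\ell$ be the current total weight in account $\ell$, and let $s_\ell$ be the weighted sum of its pieces. After $n$ stages,

$$n=w_0+w_1+w_2,\qquad n\bar g^n=s_0+s_1+s_2 .$$

*First phase.* As long as $w_1<L$, Player 1 plays $p^*$.

*Second phase.* Once $w_1\ge L$, he maintains a vector $e$, initially $0$. At each stage he plays $p(e)$, observes the action $q$ of Player 2, and adds to $e$ the vector

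$$\xi:=\sum_{j:\ u(p(e),j)\notin Z}q_j\,\big(u(p(e),j)-a(e)\big).$$

The pieces in account 1 belong to $Y$, and $w_1\le L+1$ at all times. The second phase may never start, but $w_2>0$ implies $w_1\ge L$.

**Step 3: The steering estimate.** Consider a stage of the second phase that adds weight $\omega\le1$ to account 2. We have $\|\xi\|\le2M\omega$, and $\langle e,\xi\rangle\le0$ by Lemma 5. Therefore

$$\|e+\xi\|^2\le\|e\|^2+4M^2\omega .$$

Summing over the stages gives $\|e\|\le2M\sqrt{w_2}$. The vector $s_2-e$ is a nonnegative combination of points $a(x)$ with total weight $w_2$. By (2),

$$\gamma(s_2)\le(1-\delta)w_2+\|e\|\le w_2+\varphi(w_2).\tag{3}$$

During the first phase $s_2=0$ and $w_2=0$, so (3) holds then too.

**Step 4: Adding up the accounts.** Choose $W$ such that $\varphi(w)\le-M(L+1)$ for all $w\ge W$. Consider any play after $n$ stages, where $n>W+(k+1)(L+1)$. By **P1**, $\gamma(s_0)\le w_0$.

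*Case 1: $w_0<kw_1$.* Then $w_0+w_1\le(k+1)(L+1)$, so $w_2\ge W$. Since $\gamma(s_1)\le Mw_1\le M(L+1)$, Eq. (3) gives

$$\gamma(n\bar g^n)\le w_0+M(L+1)+w_2+\varphi(w_2)\le w_0+w_2\le n .$$

*Case 2: $w_0\ge kw_1$.* We claim that

$$\gamma(s_0+s_1)\le w_0+w_1-\delta w_1.\tag{4}$$

This is clear if $w_1=0$. Otherwise write $s_0=w_0z$ and $s_1=w_1y$, with $z\in Conv(Z)$ and $y\in Conv(Y)$. Then $s_0+s_1=w_1(kz+y)+(w_0-kw_1)z$, and (4) follows from (2) and $\gamma(z)\le1$.

Moreover $\varphi(w_2)\le\delta w_1$, because either $w_2=0$ or $w_1\ge L$. Adding (3) and (4) we obtain $\gamma(n\bar g^n)\le n$.

In both cases $\bar g^n\in A$, and the lower bound on $n$ does not depend on the strategy of Player 2. ■

### 3.3 Proof of Theorem 2

**Sufficiency.** Let $Z$ consist of those points $u(p^*,j)$ that lie on $H_\lambda$ for some $\lambda\in\mathcal S$, and let $Y$ consist of the others. Then **C2** gives **P1**, and **C0** gives **P2**.

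To verify **P3**, take $y\in Y$ and $z\in Z$, say $z\in H_\lambda$ with $\lambda\in\mathcal S$. If the segment $zy$ missed $Int(A)$, the separation theorem would yield $\mu\in S^{d-1}$ with $\langle\mu,x\rangle\ge h(\mu)$ for all $x\in zy$. Since $z\in A$, both $\mu$ and $\lambda$ would be outer unit normals to $A$ at $z$, and smoothness would force $\mu=\lambda$. Then $\langle\lambda,y\rangle\ge h(\lambda)$, contrary to **P2**. Thus Proposition 3 applies.

**Necessity.** Let $\sigma_1$ strongly approach $A$ with bound $N$, let $p^*$ be its first action, and put $R:=R_1(p^*)$. Fix $\lambda\in\mathcal S$. The "dead zone" argument of [8] gives the following.

$(*)$ *Along any play of $\sigma_1$, if all stage payoffs so far lie in $H_\lambda$, then the next action $p$ of Player 1 satisfies $R_1(p)=R_1(p_\lambda)$.*

Indeed, otherwise uniqueness provides $q$ with $\langle\lambda,u(p,q)\rangle>h(\lambda)$. If Player 2 plays $q$ once and $q_\lambda$ forever after, then $\langle\lambda,\bar g^n\rangle>h(\lambda)$ from that stage on, so the average payoff stays outside $A$.

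Applied to the first stage, $(*)$ gives **C0**. In particular $R\subseteq\bar H_\lambda^-$, and therefore $u(p^*,q_\lambda)\in R\cap H_\lambda$.

Now let $z$ be any point of the nonempty set $R\cap H_\lambda$. By $(*)$ and induction, Player 2 can make each of the first $N$ stage payoffs equal to $z$, and the next one equal to any given $r\in R$. Hence

$$z+\frac{r-z}{N+1}\in A,\qquad\forall r\in R.\tag{5}$$

Taking $r=z$ gives **C1**.

Finally, the polytope $R$ is defined by finitely many linear inequalities. If $x\in R$ is close enough to $z$, then $r:=z+(N+1)(x-z)$ lies in $R$: it satisfies the inequalities that are binding at $z$ because $x$ does, and the others because it is close to $z$. By (5), $x\in A$. This proves **C2**. ■

## 4. Discussion

### 4.1 The Uniqueness Assumption

Uniqueness served only to prove necessity. In Proposition 3 a tight half-space may contain many of the sets $R_1(p)$. We do not address the question, raised in [8, Section 4.1], of which conditions are necessary in that case.

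### 4.2 The Smoothness Assumption

Smoothness served only to verify **P3**. The proof therefore also covers the first relaxation proposed in [8, Section 4.2]. This relaxation requires that if a face $E$ of $R_1(p^*)$, possibly $R_1(p^*)$ itself, is not contained in $H_\lambda$, then $E\cap\mathcal N\not\subseteq\partial A$ for every neighborhood $\mathcal N$ of a point of $E\cap H_\lambda$.

To obtain **P3** from it, let $E$ be the smallest face that contains the segment $zy$, and let $\mathcal N$ be a small open ball around $z$. By **C2** the convex set $E\cap\mathcal N$ lies in $A$, and by the requirement it meets $Int(A)$. Its relative interior thus lies in $Int(A)$, and it includes the points of the open segment that are near $z$.

Some assumption of this kind is needed, as we now show.

**Example 6** Let $A=\{x\in\mathbb R^3\mid x_1\le0,\ x_2\le0,\ -1\le x_3\le0\}$ in the game of Figure 2. We show that all hypotheses of Theorem 2 except smoothness hold, together with **C0**–**C2**, and yet $A$ is not strongly approachable.

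| | $j_1$ | $j_2$ | $j_3$ | $j_4$ |
|---|---|---|---|---|
| $i_0$ | $(0,0,0)$ | $(-1,-1,0)$ | $(0,0,-2)$ | $(0,0,-2)$ |
| $i_1$ | $(-1,-1,0)$ | $(-1,-1,1)$ | $(-1,-1,0)$ | $(2,-2,0)$ |
| $i_2$ | $(-1,-1,0)$ | $(-1,-1,1)$ | $(-2,2,0)$ | $(-1,-1,0)$ |

*Figure 2: The payoff matrix in Example 6.*

The value $h(\lambda)$ is finite only when $\lambda_1,\lambda_2\ge0$, and then it equals $\max\{0,-\lambda_3\}$. Suppose that $\lambda_1,\lambda_2\ge0$ are not both zero, and let $p$ mix $i_1$ and $i_2$ in the ratio $\lambda_2:\lambda_1$. All four payoffs $x=u(p,j)$ satisfy $\lambda_1x_1+\lambda_2x_2<0$ and $x_3\ge0$. Hence $v(\lambda)<0\le h(\lambda)$: use $p$ if $\lambda_3\le0$, and $(1-\theta)i_0+\theta p$ with small $\theta>0$ if $\lambda_3>0$.

For $\lambda=(0,0,-1)$, the action $i_1$ shows that $v(\lambda)\le0<h(\lambda)$. For $\lambda=(0,0,1)$, row $i_0$ and column $j_2$ show that $v(\lambda)=0=h(\lambda)$, and that $i_0$ is the only action $p$ with $R_1(p)\subseteq\bar H^-_\lambda$. Thus $A$ is approachable, $\mathcal S=\{(0,0,1)\}$, and uniqueness holds. Every point of $R_1(i_0)$ with $x_3>-1$ lies in $A$, so **C0**–**C2** hold with $p^*=i_0$.

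Suppose that some strategy strongly approaches $A$ with bound $N$, and let Player 2 play $j_1$ in the first $N$ stages. By $(*)$, whose proof did not use smoothness, Player 1 plays $i_0$ in these stages, and the total payoff is $0$.

Consider a later stage that begins with the first two coordinates of the total payoff equal to $0$, and let $\alpha$ and $\beta$ be the probabilities that Player 1 assigns to $i_1$ and $i_2$. To be in $A$ after this stage he needs $2\beta-\alpha\le0$ against $j_3$, and $2\alpha-\beta\le0$ against $j_4$. Hence $\alpha=\beta=0$. If Player 2 plays $j_3$ from stage $N+1$ on, Player 1 therefore plays $i_0$ forever, and $\bar g^n\to(0,0,-2)\notin A$, a contradiction.
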